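# Single-Class Batches and the Implicit Bias of Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Zou, Li and Gu (2023) proved that full-batch gradient descent drives batch-normalized linear classifiers to a uniform margin at the rate $\exp(-\Omega(\log^2t))$. A uniform margin classifier has zero variance on every batch whose labels agree, so batch normalization is singular there. We study what happens when SGD draws such batches, however rarely. For over-parameterized linear models trained with gradient clipping, the uniform margin is still reached, but only at a polynomial rate. The worst-case exponent is of order $1/n$ for $n$ training examples. For single-filter linear CNNs with nondegenerate batches, plain SGD has the exact rate $\Theta(t^{-1/3})$. In both models, excluding single-class batches restores the super-polynomial rate. These batches also change the limit: they make the weights diverge, which erases the initialization and can reduce the test error from $1/2$ to nearly zero.

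## 1 Introduction

Batch normalization (BN) standardizes the output of a layer using the mean and variance of the current batch (Ioffe and Szegedy, 2015). It changes which solution training selects. Without BN, gradient descent on separable logistic regression approaches the maximum margin direction at a logarithmic rate (Soudry et al., 2018). With BN, Cao et al. (2023) showed that it approaches a *uniform margin* classifier, which gives all examples of a class the same score, and does so faster than any power of $t$. Their analysis uses full batches, as does the recent study of the same model by Gao et al. (2026). Wu et al. (2023) treat mini-batches, but for networks that normalize the inputs before any trainable weight is applied.

On a batch whose labels all agree, the scores of a uniform margin classifier have variance zero. Training is therefore steered toward a point where the normalization of that batch reads $0/0$. Full-batch training never meets this singularity, but random mini-batches do. With a 1% minority class and batch size 64, about half of all batches contain one class only. Even for balanced data, such batches occur infinitely often. We ask:

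*Does the uniform margin survive the batches on which it makes batch normalization singular?*

We consider the linear model and the single-filter linear CNN of Cao et al., with mean and variance computed on each batch. Let $D$ be their margin discrepancy.

**Theorem 1.1 (Informal summary of Sections 2 and 3).** *Suppose that a uniform margin classifier exists and that the initialization and learning rate are small. The following hold with high probability.*

1. ***(No single-class batches)*** *If single-class batches are excluded, clipped SGD has $D=\exp(-\Omega(\log^2t))$ and bounded weights.*
2. ***(Over-parameterized linear models)*** *If every batch has positive probability, the weights of clipped SGD diverge in the direction of the minimum-norm uniform margin classifier. The time average of $D$ is $\Omega(t^{-7/8})$ and $\widetilde O(t^{-1/(2n)})$. It can be as large as $t^{-(1+o(1))/n}$.*
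3. ***(Linear CNNs)*** *If every batch has positive probability and the batches are nondegenerate, plain SGD has $D=\Theta(t^{-1/3})$.*

Our contributions are the following.

- We show that the super-polynomial rate is lost under any positive frequency of single-class batches. We determine the worst-case exponent for linear models up to a factor of about two, and the exact exponent for nondegenerate CNNs.
- We show that the limiting classifier changes as well. Without single-class batches it retains the part of the initialization that the data cannot see. With them, that part becomes negligible, although there is no weight decay.
- We prove a deterministic bound on norm growth for scale-invariant losses that are singular on different subspaces. It applies where smoothness on the sphere fails. We also identify the mechanism behind the exponent $1/n$: a stable hierarchy of about $n$ outliers on separated scales.

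## 2 Single-Class Batches in Linear Models

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, have class sizes $n_+$ and $n_-$. A *batch* is a set $S$ of $B$ examples, where throughout
$$4\le B<\min\{n_+,n_-\}.$$
It is *single-class* if its labels agree and *mixed* otherwise. Let $\mu_S$ and $\Sigma_S$ be the mean and covariance of its inputs. Let $\Omega_S$ be the within-class covariance, obtained by centering each class of $S$ separately. We omit the subscript for the whole training set. With $\ell(z)=\log(1+e^{-z})$, set
$$f_S(w,\gamma,x)=\gamma\,\frac{\langle w,x-\mu_S\rangle}{\|w\|_{\Sigma_S}},\qquad L_S(w,\gamma)=\frac1B\sum_{i\in S}\ell\big(y_if_S(w,\gamma,x_i)\big).$$

Batches $S_t$ are drawn independently from a distribution $\pi$, and
$$w^{(t+1)}=w^{(t)}-\eta\lambda_t\nabla_wL_{S_t},\qquad \gamma^{(t+1)}=\gamma^{(t)}-\eta\,\partial_\gamma L_{S_t}.$$
*Plain* SGD has $\lambda_t=1$. *Clipped* SGD has $\lambda_t=\min\{1,\eta^{-1/2}/\|\nabla_wL_{S_t}\|\}$, so for small $\eta$ only very large gradients are altered. A batch whose variance is exactly zero is skipped.

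We call $\pi$ *unrestricted* if every batch has positive probability, however small. We call it *mixed-only* if exactly the mixed batches have positive probability.

The margin discrepancy and its time average are
$$D(w)=\frac{2\|w\|_\Omega^2}{\|w\|_\Sigma^2},\qquad \overline D_t=\frac1t\sum_{s<t}D(w^{(s)}).$$
For balanced classes, $D$ is exactly the quantity of Cao et al. In general it vanishes when each class receives a single score.

### 2.1 The Implicit Bias with and without Single-Class Batches

**Assumption 2.1.** There are $w$ and $b_0$ with $\langle w,x_i\rangle+b_0=y_i$ for all $i$.

This is the assumption of Cao et al. with an intercept added. Without the intercept, centered data would have to be balanced. The assumption holds whenever the inputs are affinely independent, as generic inputs are when $d\ge n-1$.

Let $\mathcal X$ be the span of the differences of the inputs, and let $\mathbf P_{\mathcal X}$ be the projection onto it. Let $w^*$ be the solution lying in $\mathcal X$, which is the solution of minimum norm.

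**Condition 2.2.** The vector $\mathbf P_{\mathcal X}w^{(0)}$ is not a multiple of $w^*$, and
$$0<\gamma^{(0)}\le\bar\gamma,\qquad\|\mathbf P_{\mathcal X}w^{(0)}\|\le M,\qquad\eta\le\bar\eta.$$

Each result that uses this condition asserts that suitable positive thresholds exist. They are chosen in order:

- $\bar\gamma\le1$ depends on the data and $B$.
- $M$ depends also on $\pi$, $\gamma^{(0)}$ and the direction of $\mathbf P_{\mathcal X}w^{(0)}$.
- $\bar\eta$ depends also on the norm of that vector and on the failure probability $\delta$.

Constants $c,C>0$, and those implied by $\asymp$, depend only on the data, $\pi$ and $\gamma^{(0)}$.

We first check that mini-batching alone does not destroy the fast rate.

**Proposition 2.3.** *Under Assumption 2.1 and Condition 2.2, let $\pi$ be mixed-only. With probability at least $1-\delta$, clipped SGD satisfies*
$$D(w^{(t)})=\exp(-\Omega(\log^2t)),\qquad\gamma^{(t)}\to\infty,\qquad\sup_t\|\mathbf P_{\mathcal X}w^{(t)}\|\le2\|\mathbf P_{\mathcal X}w^{(0)}\|.$$

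All three conclusions fail once single-class batches are allowed.

**Theorem 2.4.** *Let the inputs be affinely independent and $\pi$ unrestricted. Under Condition 2.2, clipped SGD satisfies the following with probability at least $1-\delta$.*

1. *$\|w^{(t)}\|\to\infty$ and $w^{(t)}/\|w^{(t)}\|\to w^*/\|w^*\|$.*
2. *$\gamma^{(t)}$ stays positive, and its square has bounded time average.*
3. *For all large $t$,*
$$D(w^{(t)})\le t^{-1/(17n)},\qquad c\,t^{-7/8}\le\overline D_t\le C\,t^{-1/(2n)}\log t.$$

By the second statement, even the full-batch training loss does not tend to zero. The next theorem shows that the exponent must deteriorate with $n$.

**Theorem 2.5.** *Let the inputs be orthonormal, let $n_-=B+1$, and let $n$ be large enough in terms of $B$. Let $\pi$ be uniform. There is a nonempty open cone of initial vectors $w^{(0)}$ for which, under Condition 2.2, clipped SGD satisfies with probability at least $1-\delta$*
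$$\overline D_t\ge c\,t^{-1/(n-2B-1)}\qquad\text{for all large }t.$$

Clipping controls batches of very small variance. It is not responsible for the loss of the fast rate.

**Proposition 2.6.** *Let the inputs be affinely independent and $\pi$ unrestricted. Run plain SGD from any initialization with $\eta\le c\min\{1,\|\mathbf P_{\mathcal X}w^{(0)}\|^2\}$. Almost surely, if $D(w^{(t)})$ tends to zero without ever being zero, then $\overline D_t\ge c\,t^{-7/8}$ for all large $t$.*

**Comparison with full-batch training.** In Cao et al. (2023), as in Proposition 2.3, the weight norm stays comparable to its initial value. The component of $w^{(0)}$ orthogonal to the data therefore remains in the final classifier, however small the initialization is. In Theorem 2.4 the limiting direction does not depend on $w^{(0)}$.

**Comparison with general scale-invariant losses.** Arora et al. (2019) obtain convergence rates for scale-invariant losses that are smooth on the unit sphere. Here the single-class losses are singular at the limit itself, so their theory does not apply. Theorem 2.5 shows that no exponent independent of $n$ is possible for the margin discrepancy.

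## 3 Single-Class Batches in Two-layer Linear CNNs

Now each input consists of $P\ge1$ patches $x_i^{(p)}\in\mathbb R^d$, and
$$f_S(w,\gamma,x)=\gamma\sum_{p=1}^P\frac{\langle w,x^{(p)}-\mu_S\rangle}{\|w\|_{\Sigma_S}}.$$
Means, covariances and $\mathcal X$ are formed from patches, and Assumption 2.1 is imposed on every patch. Then $D$ is the patch-wise margin discrepancy. Proposition 2.3 remains valid, and we prove it in this generality.

### 3.1 A Cube-Root Law

A convolutional batch typically has many more patches than the filter has entries. The next assumption describes this regime.

**Assumption 3.1.** Let $\mathcal X_0=\mathcal X\cap(w^*)^\perp$.

(a) For every batch $S$, the matrix $\Omega_S$ is positive definite on $\mathcal X_0$.

(b) For every nonzero $v\in\mathcal X_0$ and every $\gamma>0$, some single-class batch has $\nabla_wL_S(v,\gamma)\ne0$.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1 and Condition 2.2, let $\pi$ be unrestricted. With probability at least $1-\delta$, plain SGD satisfies statements 1 and 2 of Theorem 2.4, and for all large $t$,*
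$$c\,t^{-1/3}\le D(w^{(t)})\le C\,t^{-1/3},\qquad c\sqrt\eta\,t^{1/3}\le\|w^{(t)}\|\le C\sqrt\eta\,t^{1/3}.$$

These bounds hold at every late iterate, and their constants depend on neither $\eta$ nor $w^{(0)}$. The variance of a single-class batch is then of order $\eta t^{1/3}$. It is small only relative to $\|w^{(t)}\|^2$, so the slowdown does not come from division by a numerically small number.

### 3.2 Examples

We use the first data model of Cao et al. (2023).

**Example 3.3.** Fix $s\in\mathbb R^d\setminus\{0\}$ and $\sigma_0>0$. Given a label $y$, the patches are $ys+\zeta^{(p)}$, with independent noise $\zeta^{(p)}\sim N(0,\sigma_0^2(I-ss^\top/\|s\|^2))$. Test labels are uniform, and we condition on the training labels.

**Theorem 3.4.** *In Example 3.3, suppose that $3\le d<BP$ and $n\ge(d+1)B$. Then Assumptions 2.1 and 3.1 hold almost surely.*

In high dimension, the same model shows that the change of limit can decide the test error.

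**Theorem 3.5.** *In Example 3.3, let $P=1$, $\sigma_0=1$ and $\|s\|^2=d^{3/4}$, with $n_+=n_-$ fixed. Draw the direction of $w^{(0)}$ uniformly, run clipped SGD under Condition 2.2, and predict using the full training statistics. As $d\to\infty$, with probability at least $1-\delta-o(1)$, the limiting test error is*

- *$o(1)$ if $\pi$ is unrestricted;*
- *$1/2+o(1)$ if $\pi$ is mixed-only.*

## 4 Overview of the Proof Technique

We work with $w_t=\mathbf P_{\mathcal X}w^{(t)}/\sqrt\eta$ and $\gamma_t=\gamma^{(t)}$. By scale invariance, the step $g_t=w_{t+1}-w_t$ equals $-\nabla_wL_{S_t}(w_t,\gamma_t)$. Clipping caps its length at one. With $e=w^*/\|w^*\|$, write
$$w=\alpha e+v,\quad v\perp e,\quad\theta=\frac v{\|v\|},\qquad X=\|v\|^2,\quad Y=\alpha^2,\quad Z=X+Y.$$
Then $D\asymp X/Z$. We also use the following notation.

- $\mathcal K(\kappa)=\{w:0<\|v\|\le\kappa\alpha\}$ is a cone around $e$.
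- $E_S$ is the span of the differences of patches in $S$.
- $\bar a$ is the mean of $|\ell'|$ over the current batch.
- $\Delta$ denotes an increment, and $\sum\|g_t\|^2$ is the *energy* of a sequence of steps.

Within-class differences span $\mathcal X\cap e^\perp$. By compactness, for each $\theta$ there is a batch $S(\theta)$, with $B-1$ examples of one class and one of the other, such that
$$\|\theta\|_{\Omega_{S(\theta)}}\ge c.\tag{4.1}$$

### 4.1 The Two Kinds of Steps

**Lemma 4.1.** *There is $\kappa_0\in(0,1)$ with the following properties.*

*(i) Every step has $g\in E_S$, $g\perp w$, $\|g\|\le C|\gamma|/\|\mathbf P_{E_S}w\|$ and $|\Delta\gamma|\le P\eta$. A single-class step has $\Delta\alpha=0$ and $\Delta X=\|g\|^2$.*

*(ii) Let $w\in\mathcal K(\kappa_0)$, $Y\ge C$ and $\gamma>0$. A mixed step is not clipped, does not decrease $\alpha$, and satisfies*
$$\Delta Y=\beta\frac XY,\qquad-\beta\frac XY\le\Delta X\le-\frac\beta2\frac XY,\qquad c\gamma\bar a\|\theta\|_{\Omega_S}^2\le\beta\le C.$$
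*Moreover, $\Delta\gamma\asymp\eta\bar a$ and $ce^{-C\gamma}\le\bar a\le e^{-c\gamma}$.*

*(iii) For $\eta\le P^{-2}$, steps taken in $\mathcal K(\kappa_0)$ keep $\gamma$ positive. If $\pi$ is unrestricted and either $P=1$ or Assumption 3.1 holds, there are $0<\gamma_-\le\gamma_0/2$ and $\gamma_+\ge2\gamma_0$ such that, in this cone,*
$$\mathbb E\,\Delta\gamma\ge c\eta\ \text{ if }0<\gamma\le\gamma_-,\qquad\mathbb E\,\Delta\gamma\le-c\eta\ \text{ if }\gamma\ge\gamma_+.\tag{4.2}$$

We set $\beta=0$ on single-class steps and $I=[\gamma_-/2,2\gamma_+]$.

Single-class steps add energy to $X$, and mixed steps transfer it to $Y$. Under Assumption 3.1 the added energy is of order $1/X$. This suggests the system $\dot X=1/X-X/Y$, $\dot Y=X/Y$, whose solutions have $X\asymp t^{1/3}$ and $Y\asymp t^{2/3}$.

### 4.2 Upper and Lower Bounds on the Energy

In an over-parameterized model, a batch can have tiny variance while $X$ is large, and a single-class gradient can vanish. The next two lemmas handle these possibilities.

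**Lemma 4.2.** *Let $\mathcal V$ be a finite family of subspaces whose sum has dimension $m$, and let $\Gamma\ge1$. Suppose that each step $g_t=w_{t+1}-w_t$ of a sequence satisfies, for some $V_t\in\mathcal V$,*
$$g_t\in V_t,\qquad g_t\perp w_t,\qquad\|g_t\|\le\min\{1,\Gamma/\|\mathbf P_{V_t}w_t\|\}.$$
*Then any $T$ consecutive steps have energy at most $C_{\mathcal V}\,\Gamma\,T^{1-1/(2m+2)}$.*

**Lemma 4.3.** *Let $P=1$ and let the inputs be affinely independent. There are constants $\kappa_1\le\kappa_0$ and $J$ with the following property. Suppose that $w\in\mathcal K(\kappa_1)$, $Y\ge C$, $\eta\le c$, and $\gamma$ is within $\eta$ of $[\gamma_-,\gamma_+]$. Then some sequence of $J$ batches, applied from $(w,\gamma)$, contains a single-class step with $\|g\|^2\ge cZ^{-7}$.*

Theorem 2.5 rests on one more observation. A single-class batch with one outlying score acts like a mixed batch, with the outlier playing the other class. The transfer of energy can therefore repeat across about $n$ nested scales. Each transfer runs at the ratio of two consecutive squared scales, and the product of these ratios is at least $1/Z$. This forces $Z$ to grow almost linearly.

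### 4.3 From One-Step Estimates to Convergence Rates

Following Cao et al., we use a first stage that aligns $w$ before $\gamma$ has moved much.

**Lemma 4.4.** *Fix $\kappa\le\kappa_0$, and let $\pi$ be unrestricted or mixed-only. Under Condition 2.2, with probability at least $1-\delta/2$, clipped SGD enters $\mathcal K(\kappa/2)$ at a stopping time $t_0\le1/\eta$. For $t\le t_0$,*
$$\gamma_0/2\le\gamma_t\le2\gamma_0,\qquad c'Z_0\le X_t\le Z_t\le2Z_0,$$
*where $c'>0$ does not depend on $\eta$.*

For the second stage, put $\hat t=t+1/\eta$ and $\varepsilon=16^{-n}$. Divide time into *blocks* $[t_j,t_{j+1})$ of length $N=\lceil\hat t_j^{\,\varepsilon}\rceil$. In this stage, $o(\cdot)$ refers to $\hat t\to\infty$. Since $\hat t\ge1/\eta$, such estimates hold in every block once $\eta$ is small.

A *rule* assigns to each state a sequence of batches of a fixed length. Time $t$ is a *success* for the rule if $\gamma_t$ is within $P\eta$ of $[\gamma_-,\gamma_+]$ and the assigned sequence is drawn next.

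**Lemma 4.5.** *Let $\pi$ be unrestricted and $\gamma_{t_0}\in[\gamma_-,\gamma_+]$. Suppose that $\gamma>0$ and (4.2) hold from $t_0$ until a stopping time $\tau$. Fix finitely many rules. With probability tending to one as $\eta\to0$, we have $\gamma_t\le C\log\hat t$ for $t_0\le t\le\tau$, and every block that ends by $\tau$ satisfies*
$$\sum(1+\gamma_t)^2\le CN,\qquad\sum(1+\gamma_t)^2\mathbf 1\{\gamma_t\notin I\}\le C\eta^2N$$
*and contains at least $cN$ successes of each rule. The last constant depends on a rule only through its length.*

The theorems follow by induction over blocks, carried out in Appendices B and C.

## 5 Conclusion and Future Work

The uniform margin survives single-class batches, but its super-polynomial rate does not. These batches keep the scale parameter from diverging and make the weights diverge instead. This slows the alignment and removes the dependence on the initialization.

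Several questions remain. We have proved convergence in the over-parameterized case only with clipping. We do not know whether the slow rate of Theorem 2.5 holds for almost every initialization. Our constants are not explicit, and when single-class batches are very rare, the polynomial regime may begin very late. Finally, like Cao et al., we omit the shift parameter and the stabilizing constant in the BN denominator.

## A Additional Related Work

**Batch composition.** The effect of batches with few labels was studied empirically by Ioffe (2017) and Lian and Liu (2019). Wu et al. (2023) show that batching can alter the separability of the normalized data. The projection in (B.1) below is standard. Zhou et al. (2022) use it to explain why BN suppresses gradient terms shared by a whole batch. None of these works gives a rate of convergence to the uniform margin.

**Scale invariance.** The identity $\Delta Z=\|g\|^2$ is well known (Arora et al., 2019). Li et al. (2022) allow singularities that come from disjoint parameter groups, under weight decay. Lemma 4.2 allows arbitrary overlapping subspaces. Lyu et al. (2022) obtain an initialization-independent limit for regression with BN, using weight decay. An exponent $1/3$ also appears in online softmax classification, where it comes from examples near the decision boundary (Kühn et al., 2026).

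**Borrowed ideas.** Identity (B.3) extends the correlation identity of Cao et al. to unbalanced, centered batches. The separation of scales in Lemma 4.2 was suggested by cluster decompositions in many-body scattering (Graf, 1990). Lemma 4.5 uses the drift method of Hajek (1982). The subset-sum step in Lemma 4.3 is a special case of a theorem of Gottlieb (1966).

## B Proofs for Linear Models

Sections B.1–B.3 hold for every $P$.

### B.1 Proof of Lemma 4.1

Fix a batch with $\sigma=\|w\|_{\Sigma_S}>0$. Let $\mathrm{Av}$ denote the average over its patches and $|\cdot|_S$ the corresponding $L^2$ norm. Define
$$u_{ip}=\frac{\langle w,x_i^{(p)}-\mu_S\rangle}\sigma,\qquad U_i=\sum_pu_{ip},\qquad a_i=|\ell'(y_i\gamma U_i)|,$$
$$b_{ip}=Py_ia_i=\frac P2\big[y_i-\tanh(\gamma U_i/2)\big].$$
Let $\Pi$ be the orthogonal projection onto $\{1,u\}^\perp$. The chain rule gives
$$-\nabla_wL_S=\frac\gamma\sigma\mathrm{Av}[(\Pi b)x],\qquad-\partial_\gamma L_S=\frac1B\sum_{i\in S}a_iy_iU_i.\tag{B.1}$$
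Part (i) follows, because $\sigma\asymp\|\mathbf P_{E_S}w\|$ and $E_S\perp e$ for a single-class batch.

Now let $\gamma>0$, and split $S$ into two nonempty groups, each with a constant label. Let $z$ be the indicator of one group, standardized to mean zero and variance one. Put
$$\rho=\mathrm{Av}[zu],\qquad\xi=u-\rho z,\qquad\omega=|\xi|_S^2=1-\rho^2.$$
Then $\xi$ is $u$ minus its group means, $\Pi z=\omega z-\rho\xi$, and $|\Pi z|_S^2=\omega$.

Let $\tilde b$ be $b$ minus its group means. Within a group, $b$ is a decreasing function of $U$, and $|a_i-a_j|\le\gamma\max\{a_i,a_j\}|U_i-U_j|$. Hence
$$\mathrm{Av}[\tilde b\xi]\le0,\qquad|\tilde b|_S\le C\gamma\bar a\sqrt\omega.$$
Since $\Pi b=\mathrm{Av}[bz]\,\Pi z+\Pi\tilde b$, we obtain
$$\|\nabla_wL_S\|\le C\gamma(1+\gamma)\bar a\sqrt\omega/\sigma.\tag{B.2}$$

For a mixed batch, take the classes as groups, with $z$ having the sign of $y$. Then $\omega=\|v\|_{\Omega_S}^2/\sigma^2$ and $\mathrm{Av}[bz]\asymp\bar a$. Also, $\langle e,x\rangle$ is an increasing affine function of $z$. Thus, for a constant $c_S>0$,
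$$-\langle\nabla_wL_S,e\rangle=c_S\frac\gamma\sigma\Big(\omega\,\mathrm{Av}[bz]-\rho\,\mathrm{Av}[\tilde b\xi]\Big).\tag{B.3}$$
The bracket is at most $C(1+\gamma)\bar a\omega$. It is at least $c\bar a\omega$ if $\rho\ge0$. The same lower bound holds for every $\rho$ if $\gamma\le2\bar\gamma$ and $\bar\gamma$ is small.

In $\mathcal K(\kappa_0)$ with $\kappa_0$ small, $u$ is close to $z$. Therefore $\rho>0$, $\sigma\asymp\alpha$ and $y_iU_i\asymp1$. This gives the claims about $\bar a$ and $\Delta\gamma$. As $\bar a\le e^{-c\gamma}$, equations (B.2) and (B.3) give, for the unclipped step,
$$c\gamma\bar a\omega\le\alpha\Delta\alpha\le C\omega,\qquad\|g\|^2\le C\gamma\bar a\omega/Y.$$
For large $Y$ it follows that $\|g\|^2\le\min\{1,\Delta Y/2\}$. Part (ii) now follows from $\omega\asymp\|\theta\|_{\Omega_S}^2X/Y$ and $\Delta X=\|g\|^2-\Delta Y$.

On a single-class batch, $\sum_iU_i=0$, so
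$$\Delta\gamma=-\frac\eta{2B}\sum_iU_i\tanh(\gamma U_i/2)\in[-\eta\gamma P^2/4,\,0].\tag{B.4}$$
Together with the estimates for mixed steps, this proves positivity and the first half of (4.2).

For the second half, it suffices to find a single-class batch with $\max_i|U_i|\ge c$. If $P=1$, then $v\ne0$ gives a single-class batch with $\sigma>0$, and it has $\max_i|U_i|\ge1$. Under Assumption 3.1, note that $U=0$ forces $\Pi b=0$. Part (b) of the assumption and compactness in $\theta$ then give the claim. ∎

### B.2 Proof of Lemma 4.4

Let $T=\lfloor\gamma_0/(2P\eta)\rfloor$. For $t\le T$, the bound on $\gamma_t$ follows from $|\Delta\gamma|\le P\eta$. Lemma 4.2 gives $Z_t-Z_0=o(1/\eta)$. Since $Z_0=\|\mathbf P_{\mathcal X}w^{(0)}\|^2/\eta$, we have $Z_t\le2Z_0$ for small $\eta$. By (B.3), $\alpha$ is nondecreasing during this period.

Let $t_0$ be the first time at which $\|v\|\le\kappa\alpha/2$. At an earlier time $t\le T$, either $\alpha_t\le0$ and $X_t\ge X_0$, or $\alpha_t>0$ and $X_t\ge\kappa^2Z_0/5$. Steps have length at most one, so $X_t\ge c'Z_0$ for all $t\le\min\{t_0,T\}$.

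In the rescaled variables, the clipping factor satisfies $\lambda/\sigma\ge\min\{1/\sigma,c\}\ge c/\sqrt{Z_0}$. By (4.1) and (B.3), each draw of $S(\theta_t)$ before $\min\{t_0,T\}$ raises $\alpha$ by at least $c''/\sqrt{Z_0}$. Here $c''$ depends on the initial direction, but not on its norm or on $\eta$.

The total rise is at most $3\sqrt{Z_0}$, so there are at most $3M^2/(c''\eta)$ such draws. Let $\pi_{\min}$ be the smallest positive batch probability, and choose $M$ so that this number is below $\pi_{\min}T/2$. Azuma's inequality then gives $\mathbb P(t_0>T)\to0$ as $\eta\to0$. ∎

### B.3 Proof of Proposition 2.3

Apply Lemma 4.4. After $t_0$, Lemma 4.1(ii) shows that the iterates stay in the cone and that $\Delta Y\le-2\Delta X$. Hence
$$Z_t\le4Z_0,\qquad\sum_t\gamma_t\bar a_t\omega_t<\infty.$$
Also $\Delta\gamma\ge c\eta e^{-C\gamma}$, so $\gamma_t\ge c\log t$ for large $t$.

Put $p_*=P/\sqrt{B-1}$. The class means of $y_iU_i$ are $P\rho|z|$. Here $P|z|\ge p_*$, with equality on the majority class of $S(\theta)$. On that batch, therefore, $\bar a\ge ce^{-p_*\gamma}$, and so
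$$\mathbb E[\beta_t\mid\text{past}]\ge c\gamma_te^{-p_*\gamma_t}.$$
On every mixed batch, $y_iU_i\ge p_*-C\sqrt\omega$. Separating the cases $\gamma^2\omega\le1$ and $\gamma^2\omega>1$ gives $\bar a\le Ce^{-p_*\gamma}+\gamma^2\omega\bar a$. Thus
$$\Delta(\gamma^2)\le C\gamma e^{-p_*\gamma}+C\gamma^2\cdot\gamma\bar a\omega.$$
By Kronecker's lemma, the last terms sum to $o(\gamma_t^2)$. The conditional means of the $\beta_s$ therefore sum to at least $c\gamma_t^2$. As $0\le\beta_s\le C$, the martingale strong law gives $\sum_{s<t}\beta_s\ge c\log^2t$ for large $t$. Finally,
$$X_t\le X_{t_0}\exp\Big(-\frac1{8Z_0}\sum_{t_0\le s<t}\beta_s\Big).\qquad∎$$

### B.4 Proof of Lemma 4.3

**Step 1: a local expansion.** Let $S=\{o\}\cup S'$, where $S'$ has a single label. Let $f$ be a fixed unit vector that gives one score to all of $S'$ and a different score to $o$. Suppose that $w$ has the same projection onto $E_S$ as $\alpha f+v$, where $\|v\|\le\kappa\alpha$ and $\kappa$ is small. We claim that, for $\gamma\in I$,
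$$\nabla_wL_S=\frac{\|v\|}{\alpha^2}\big[\nu\,\Sigma_{S'}\theta+O(\kappa)\big],\qquad\nu\asymp1,\tag{B.5}$$
in each of two cases:

- (a) $S$ is mixed and $f=e$.
- (b) $S$ is single-class and $I\subset(0,\gamma_\dagger]$, where $\gamma_\dagger>0$ depends only on $B$.

Use the groups $\{o\}$ and $S'$, and orient $z$ so that $\rho>0$. Then $\xi_o=0$, $u=z+\xi+O(\omega)$, and $\sqrt\omega\le C\|v\|/\alpha$. When $u=z$, the pairs $(u_i,b_i)$ take two values. Let $\chi$ be the slope of the line through them.

Subtracting this affine function of $u$ from $b$ does not change $\Pi b$. Since $\Pi\xi=\xi-\omega u$, Taylor's formula gives
$$\Pi b=-\nu_0\xi+O(\omega),\qquad\nu_0=\chi+\frac\gamma4\operatorname{sech}^2r,\qquad r=\frac\gamma{2\sqrt{B-1}}.$$
In case (a), $\chi>0$. In case (b),
$$\nu_0=\frac\gamma4\Big[\operatorname{sech}^2r-\frac{\tanh r+\tanh((B-1)r)}{Br}\Big]=\frac\gamma4\Big[\frac{B(B-3)}3r^2+O(r^4)\Big],$$
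which is positive for small $\gamma$ because $B\ge4$. Now (B.5) follows from (B.1), $\sigma\asymp\alpha$, and $\mathrm{Av}[\xi x]=\frac{B-1}{B\sigma}\Sigma_{S'}v$.

**Step 2: every pair of scores can be moved apart.** On one of the classes, call it $G$, the scores $\langle\theta,x_i\rangle$ have range at least $c$. We claim that, for distinct $i,j\in G$,
$$\max_{S'\subset G,\ |S'|=B-1}|\langle x_i-x_j,\Sigma_{S'}\theta\rangle|\ge c.\tag{B.6}$$
By compactness, it is enough to rule out the value zero. In that case the numbers
$$c_{kl}=\langle\theta,x_k-x_l\rangle\langle x_i-x_j,x_k-x_l\rangle$$
sum to zero over the pairs in every such $S'$.

Exchanging $k$ for $k'$ shows that $c_{kl}-c_{k'l}$ sums to zero over every $(B-2)$-subset of $G\setminus\{k,k'\}$. Since $|G|\ge B+1$, all these differences vanish. So the $c_{kl}$ are all equal, and hence zero.

The functional $\langle x_i-x_j,\cdot\rangle$ therefore agrees on any two examples of $G$ with different $\theta$-scores. Those scores are not constant, so the functional is constant on $G$. This contradicts $x_i\ne x_j$.

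**Step 3: four distinct scores.** Fix four examples in $G$ and an example $o$ of the other class. Put $h=\|v\|/Y$. Over a bounded number of steps with batches $\{o\}\cup S'$, the quantities $v$ and $\alpha$ have relative change $O(1/Y)$, and $\gamma$ stays in $I$.

By (B.5), each such step changes each of the six score differences by at most $C_1h$. By (B.6), for small $\kappa_1$ each pair also has a batch that changes its difference by at least $c_1h$, always in the same direction.

Choose an integer $R\ge1+4C_1/c_1$ and treat the pairs in order. If the $k$-th difference has absolute value below $c_1hR^{6-k}/2$, apply its batch $R^{6-k}$ times. In either case its absolute value is now at least $c_1hR^{6-k}/2$. Later runs change it by at most half of that amount. After at most $R^6$ steps, the four scores are pairwise at least $c_1h/4$ apart.

**Step 4: a single-class step.** Next take a batch in $G$ containing the four examples. It has $\sigma\le C\|v\|$, so four of its normalized scores are pairwise $c/Y$ apart.

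Let $\psi(u)=\tanh(\gamma u/2)$. The divided differences $\psi[u_1,u_2,u_3]$ and $\psi[u_1,u_2,u_3,u_4]$ never vanish together, even at repeated nodes. Otherwise $\psi$ minus an affine function would have four zeros counted with multiplicity. Then $\psi''$ would have two, whereas it has only one simple zero.

By compactness, one of the two divided differences has absolute value at least $c$ whenever $\gamma\in I$ and $|u_i|\le\sqrt B$. Both are unchanged by subtracting an affine function, so $|\Pi b|_S\ge cY^{-3}$.

By affine independence, the map $\phi\mapsto\mathrm{Av}[\phi x]$ is injective on functions of mean zero. Thus (B.1) gives
$$\|g\|^2\ge\min\{1,cY^{-6}/X\}\ge cZ^{-7}.$$
Pad the sequence arbitrarily to length $J=R^6+1$. ∎

### B.5 Proof of Theorem 2.4

Fix $\kappa\le\kappa_1$, apply Lemma 4.4, and let $\tau$ be the first exit from $\mathcal K(\kappa)$ after $t_0$. Work on the event of Lemma 4.5 for two rules: the batch $S(\theta)$, and the sequence of Lemma 4.3. We prove by induction that, at the start of every block,
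$$t_j<\tau,\qquad X\le\kappa^2Y/2,\qquad Z^8\ge c\,\hat t.\tag{B.7}$$
For small $\eta$ this holds at $t_0$.

Assume (B.7). Since $N=o(Y)$, Lemma 4.1 shows that the whole block stays in the cone and that $Y$ changes by a factor $1+o(1)$. The first rule gives $\sum\beta\ge cN$. Lemma 4.2, with $m=n-1$ and $\Gamma=C\log\hat t$, bounds the energy of the block by $o(N)$. Therefore
$$X_{\rm end}\le e^{-cN/Y}X+o(N)\le\kappa^2Y/2\le\kappa^2Y_{\rm end}/2.$$
The second rule gives $cN$ distinct steps with $\|g\|^2\ge cZ^{-7}$, since one step serves at most $J$ successes. Each of them raises $Z^8$ by a constant. This completes the induction.

Thus $\tau=\infty$, and statement 2 follows from Lemmas 4.1 and 4.5. By (B.7) and Lemma 4.2, for large $t$,
$$c\,t^{1/8}\le Y_t\le C\,t^{1-1/(2n)}\log t.\tag{B.8}$$
Since $\Delta Y\le CD$, the lower bound on $\overline D_t$ follows.

For the upper bound, note that $X/Y$ can decrease only by a factor $1-o(1)$ over two consecutive blocks. Each value in one block is therefore at most twice each value in the next. As $\sum\beta\ge cN$, the sum of $D$ over a block is at most $C$ times the increase of $Y$ in the next block. Summing and using (B.8) gives the bound.

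For the last iterate, Lemma 4.1 gives
$$X_t\le X_{t_0}+\sum_{t_0\le s<t}\|g_s\|^2\exp\Big(-\frac1{2Y_t}\sum_{s<s'<t}\beta_{s'}\Big).$$
Cut $[t_0,t)$ backwards into stretches of $\lceil Y_t\rceil$ steps. Blocks are much shorter than these, so every full stretch has $\sum\beta\ge cY_t$. By Lemma 4.2, every stretch has energy at most $CY_t^{1-1/(2n)}\log t$. Summing a geometric series yields, for large $t$,
$$D(w^{(t)})\le CY_t^{-1/(2n)}\log t\le t^{-1/(17n)}.$$
Statement 1 follows, because $Y_t\to\infty$ and the component of $w^{(t)}$ orthogonal to $\mathcal X$ is constant. ∎

### B.6 Proof of Theorem 2.5

**Levels.** In this proof, subscripts on $X,Y,Z,\alpha$ and $v$ denote levels. Level $0$ carries the quantities used so far.

Number the positive examples $1,\dots,n_+$ and put $m=n_+-B-1$. Let $W_k$ be the span of the differences of examples $k,\dots,n_+$. For $1\le k\le m$, choose a unit vector $e_k\in W_k\cap W_{k+1}^\perp$ and set
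$$\alpha_k=\langle w,e_k\rangle,\quad v_k=\mathbf P_{W_{k+1}}w,\quad X_k=\|v_k\|^2,\quad Y_k=\alpha_k^2,\quad Z_k=X_k+Y_k.$$
Put $q_k=X_k/Y_k$ for $0\le k\le m$, and note that $Z_k\le X_{k-1}$.

For a small $\kappa$ chosen below, initialize in the nonempty open cone
$$0<\|v_k\|<\kappa\alpha_k/2,\qquad0\le k\le m.$$
Take $t_0=0$. Let $\tau$ be the first time at which some $\alpha_k\le0$ or some $q_k>\kappa^2$.

Give mixed batches level $0$, and give a positive single-class batch the level of its smallest index. By orthonormality, negative single-class steps do not affect levels $k\ge1$. A step of level at least $k\ge1$ lies in $W_k$, so it adds $\|g\|^2$ to $Z_k$. If its level exceeds $k$, it leaves $Y_k$ unchanged. Before $\tau$, a batch of level $j\le m$ has $\sigma\asymp\alpha_j$, and (B.2) gives
$$\|g\|\le C(1+\gamma)^2\sqrt{X_j}/Y_j.\tag{B.9}$$

**The scale parameter.** Take $\gamma_+=\gamma_\dagger/2$ and $\bar\gamma\le\gamma_+$. The total probability of levels $1,\dots,m$ tends to one as $n\to\infty$. When $\gamma\ge\gamma_+$, each such batch has $\Delta\gamma\le-\frac\eta{2B}\tanh(\gamma_+/2)$ by (B.4). Every other batch has $\Delta\gamma\le\eta$. So (4.2) holds with this $\gamma_+$ for large $n$. Consequently (B.5) applies at every level $1\le k\le m$, with $f=e_k$.

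**Rules.** Apply Lemma 4.5 with the two rules of Section B.5 and two further rules for each $1\le k\le m$.

The first chooses the batch $\{k\}\cup S'$ of level $k$ that maximizes $\|v_k\|_{\Sigma_{S'}}$. This maximum is at least $c\|v_k\|$.

The second is the sequence built in Steps 2–4 of Section B.4, with $o=k$ and $G=\{k+1,\dots,n_+\}$. Those steps use only (B.5), affine independence, $|G|\ge B+1$ and $v_k\ne0$. They produce a step in $W_k$ with $\|g\|^2\ge cZ_k^{-7}$.

Before $\tau$, only $v_m$ can vanish. If it does, we prefix a batch of level $m-1$ containing example $m$. By (B.5) and orthonormality, this moves the members of the batch with index above $m$ relative to the non-members. Hence it makes $v_m\ne0$.

**The hierarchy persists.** Put $p_k=16^{-k}/9$. We prove that, at the start of every block, (B.7) holds together with
$$q_k\le\kappa^2/2,\qquad Z_k\ge\hat t^{\,p_k}\qquad(0\le k\le m).\tag{B.10}$$
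This is true initially for small $\eta$.

Assume it at the start of a block. The displacement during the block is at most $N=o(\sqrt{Z_m})$. So the block ends before $\tau$, and all $Y_k$ and $Z_k$ change by factors $1+o(1)$. By (B.9), steps of level at most $m$ are not clipped. The argument of Section B.5 handles level $0$. Fix $k\ge1$, and let $\Delta$ now denote the change over the block.

Let $F$ be the sum of $-2\langle v_k,g\rangle$ over the steps of level $k$. Since $g\perp w$, these steps raise $Y_k$ by at least $F$. If $q_k$ varies by at most a factor two in the block, then (B.5), (B.9) and Lemma 4.5 give
$$F\ge(c-C\kappa-C\eta^2)Nq_k\ge cNq_k.\tag{B.11}$$
The constants here do not depend on $\kappa$.

If $q_k\le\kappa^2/4$ at the start, the displacement bound gives $q_k\le\kappa^2/2$ at the end. Otherwise (B.11) applies. For $j<k$ we have $X_k\le\kappa^2Y_k\le\kappa^4Y_j$. So by (B.9), the linear terms from steps of lower level change $X_k$ by at most $C\kappa^3N$ and $Y_k$ by at most $C\kappa^2N$. All quadratic terms total $o(N)$ by Lemma 4.2. Therefore
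$$\Delta(X_k-\kappa^2Y_k/2)\le\big(-c\kappa^2+C\kappa^3+o(1)\big)N<0,$$
provided that $\kappa$, and then $\eta$, are small. This proves the first inequality of (B.10).

The second is immediate if $Z_k>2\hat t^{\,p_k}$. Otherwise, the second rule, (B.9) and $Y_{k-1}\ge\hat t^{\,16p_k}/2$ give
$$\Delta Z_k\ge cNZ_k^{-7}-CN\sqrt{Z_k/Y_{k-1}}\ge cN\hat t^{-7p_k}-CN\hat t^{-7.5p_k}\ge N\hat t^{\,p_k-1}.$$
This exceeds the increase of $\hat t^{\,p_k}$ over the block, and the induction is complete.

**The lower bound.** For $k<m$ we have $X_k\ge Z_m$, so $q_k$ changes by a factor $1+o(1)$ in each block. By (B.9) and $Y_k\le X_j$, a step of level $j<k$ lowers $Y_k$ by at most $C(1+\gamma)^2q_j$. Combining this with (B.11), or using $\sum\beta\ge cN$ when $k=0$, we get
$$\Delta Y_k\ge cNq_k-CN\sum_{j<k}q_j,\qquad0\le k<m.$$
Sum over the blocks up to a block boundary $T$. Induction on $k$ gives $\sum_{t<T}q_k(t)\le CZ_0(T)$ for every $k<m$.

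On the other hand, at every time before $T$,
$$\prod_{k<m}q_k\ge\prod_{k<m}\frac{Z_{k+1}}{Z_k}\ge\frac1{Z_0(T)}.$$
So at every such time some $q_k$ is at least $Z_0(T)^{-1/m}$. It follows that
$$T\,Z_0(T)^{-1/m}\le CZ_0(T),\qquad\text{that is,}\qquad Z_0(T)\ge cT^{m/(m+1)}.$$
Each step raises $Y_0$ by at most $CD$, and $m+1=n-2B-1$. Consecutive block boundaries have ratio tending to one, so the theorem follows. ∎

### B.7 Proof of Proposition 2.6

On the event in question, $w_t$ eventually stays in $\mathcal K(\kappa_1)\cup-\mathcal K(\kappa_1)$. Consecutive iterates have positive inner product, so the sign is eventually constant. By the symmetry $(w,\gamma)\mapsto(-w,-\gamma)$, we may take it to be positive.

While $\gamma\le0$ in the cone, (B.1) shows that no step lowers $\gamma$ and each mixed step raises it by at least $c\eta$. So $\gamma$ is eventually positive, almost surely. Also $Y\ge Z_0/2$ is large.

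It now suffices to condition on the state at a deterministic time and to consider the event that the cone is never left afterwards. In the proof of Lemma 4.5, an arbitrary starting value of $\gamma$ changes only the constants in the failure probabilities, and these remain summable. By Borel–Cantelli, all but finitely many blocks contain $cN$ successes for the rule of Lemma 4.3. Hence $Z_t^8\ge ct$ for large $t$, and $\Delta Y\le CD$ gives the result. ∎

## C Proofs for Two-layer Linear CNNs

### C.1 Proof of Theorem 3.2

We analyze clipped SGD and show that clipping never acts, so that the trajectory is that of plain SGD. Take $\kappa=\kappa_0$. Assumption 3.1(a) gives $\sigma\ge c\sqrt X$ for every batch. By Lemma 4.4, there is no clipping up to time $t_0$ when $\eta$ is small.

A single-class loss depends on $w$ only through $\theta$. Therefore
$$\|\nabla_wL_S(w,\gamma)\|^2=A/X,\qquad A=\|\nabla_wL_S(\theta,\gamma)\|^2\le C\gamma^2.$$
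Set $A=0$ on mixed steps. By Assumption 3.1(b) and compactness, some single-class batch has $A\ge c$ whenever $\gamma\in I$.

Apply Lemma 4.5 with this batch and $S(\theta)$ as rules, and with $\tau$ the exit time from $\mathcal K(\kappa)$. Every block that ends by $\tau$ then has
$$\sum A\asymp N,\qquad\sum\beta\asymp N.$$
Put $Q=X^2/Y$. We show that, at the start of every block,
$$t_j<\tau,\qquad c_1\le Q\le\max\{Q_{t_0},C_1\},\qquad Y^2\ge\hat t,\tag{C.1}$$
with constants chosen below. Lemma 4.4 gives this at $t_0$ for small $\eta$.

Assume (C.1). Then $X\ge c\,\hat t^{1/4}$, and $X/Y=\sqrt{Q/Y}\le\kappa^2/4$ because $Y$ is nondecreasing. So $X$ and $Y$ change by factors $1+o(1)$ in the block, and the block stays in the cone. There is no clipping, since $A/X\le C\log^2\hat t/X<1$.

A single-class step raises $\log Q$ by an amount comparable to $A/X^2=A/(QY)$. A mixed step lowers it by an amount comparable to $\beta/Y$. Over the block, $\log Q$ therefore changes by $o(1)$, and
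$$\frac NY\Big(\frac{c_2}Q-C_2\Big)\le\Delta\log Q\le\frac NY\Big(\frac{C_2}Q-c_2\Big).\tag{C.2}$$
The constants $c_2\le C_2$ do not depend on $c_1$ or $C_1$. The choice $c_1=c_2/(4C_2)$ and $C_1=4C_2/c_2$ preserves the bounds on $Q$. Also $\Delta(Y^2)\ge cNX\ge N$. This proves (C.1).

While $Q>C_1/2$, each block lowers $\log Q$ by at least $c_2N/(2Y)$. These amounts have infinite sum, because $Y_t\le Y_{t_0}+Ct$. So $Q$ eventually enters $[c_1,C_1]$, and by (C.2) it stays there at block boundaries. From then on,
$$\Delta(Y^{3/2})\asymp N\sqrt Q\asymp N.$$
Thus $Y_t\asymp t^{2/3}$ and $D\asymp\sqrt{Q/Y}\asymp t^{-1/3}$. The remaining claims follow by undoing the rescaling and from Lemma 4.5. ∎

### C.2 Proof of Theorem 3.4

The vector $s/\|s\|^2$ verifies Assumption 2.1. Since $BP-2\ge d-1$, the within-class differences of each batch almost surely span $s^\perp$. This gives $\mathcal X_0=s^\perp$ and Assumption 3.1(a).

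For part (b), fix a single-class batch with noise variables $\zeta$, and let
$$F(\theta,\gamma,\zeta)=\|\nabla_wL_S(\theta,\gamma)\|^2.$$
This function is real analytic where $\sigma>0$. For fixed $(\theta,\gamma)$, its domain in $\zeta$ is the complement of a subspace of codimension at least two, so it is connected.

The function is not identically zero there. To see this, take noise parallel to $\theta$, constant within each example, and with four distinct values. Then $\Pi b\ne0$, because $\tanh$ meets a line in at most three points. Choose a unit vector $\theta'\perp\theta,s$ and add $(\Pi b)_{ip}\theta'$ to patch $(i,p)$. The scores do not change, and (B.1) gives $\langle\nabla_wL_S,\theta'\rangle\ne0$.

At each zero of $F$, some derivative in $\zeta$ is therefore nonzero. So the zero set is covered by countably many hypersurfaces
$$\{\partial_\zeta^\iota F=0,\ \nabla_\zeta\partial_\zeta^\iota F\ne0\},$$
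indexed by multi-indices $\iota$.

Since $n\ge(d+1)B$, there are $d$ disjoint single-class batches. Their hypersurfaces intersect transversally, as they involve disjoint noise variables. The common zeros thus lie in countably many manifolds of codimension $d$. The parameters $(\theta,\gamma)$ have dimension $d-1$, so the projection of these manifolds onto the noise variables has measure zero. ∎

### C.3 Proof of Theorem 3.5

For $\gamma>0$, the test error of $w$ is
$$\frac12\sum_\pm\Phi\Big(\frac{-\langle w,s\rangle\pm\langle w,\mu\rangle}{\|\mathbf P_{s^\perp}w\|}\Big),\tag{C.3}$$
where $\Phi$ is the standard normal distribution function and $\mu=n^{-1}\sum_i\zeta_i$. All orders below are in probability as $d\to\infty$.

The Gram matrix of the noise vectors is $d(I+O(d^{-1/2}))$. The vector $r=n^{-1}\sum_iy_ix_i$ therefore has $\|r\|^2\sim d/n$ and $\langle r,\mu\rangle=O(\sqrt d)$. Its projection $h$ onto the span of the within-class differences has $\|h\|=O(1)$ and $h\perp s$. Since $e=(r-h)/\|r-h\|$,
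$$\langle e,s\rangle\sim\sqrt n\,d^{1/4},\qquad\langle e,\mu\rangle=O(1).$$
For unrestricted $\pi$, the direction converges to $e$ by Theorem 2.4, and (C.3) is $o(1)$.

For mixed-only $\pi$, divide the weights by $\|w^{(0)}\|$, and let $w'$ be the resulting initial unit vector. By Section B.3, the limit is
$$w_\infty=\mathbf P_{\mathcal X^\perp}w'+\alpha e,\qquad0<\alpha\le2\|\mathbf P_{\mathcal X}w'\|=O(d^{-1/2}).$$
Since $w'$ is uniform and independent of the data, $\langle\mathbf P_{\mathcal X^\perp}w',s\rangle=O(d^{-1/8})$. Hence $\langle w_\infty,s\rangle\to0$ and $\|\mathbf P_{s^\perp}w_\infty\|\to1$. So (C.3) tends to $1/2$, whatever the value of $\langle w_\infty,\mu\rangle$. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 4.2

Dividing the sequence by $\sqrt\Gamma$ reduces the problem to $\Gamma=1$. Call the steps in the statement *regular*. We prove a stronger claim by induction on $m$:

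> Let $H\ge1$. If each of at most $H^2$ consecutive steps is regular or has length at most $1/H$, then their energy is at most $C_{\mathcal V}H^{2-1/(m+1)}$.

The lemma is the case $H=\sqrt T$. Call the additional steps *weak*. Their total energy is at most one, which settles $m=0$. Every step has length at most one, so we may also assume that $H$ is large.

Let $E$ be the sum of the subspaces, and put $K=H^{m/(m+1)}$.

**Times with $\|\mathbf P_Ew_t\|\le K$.** Consider the potential $\min\{\|\mathbf P_Ew\|,K+1\}^2$. No regular step lowers it, and a regular step at one of these times raises it by exactly $\|g\|^2$. A weak step lowers it by at most $2(K+1)/H$. The regular steps at these times therefore have energy at most
$$(K+1)^2+2(K+1)H\le8KH.$$

**Times with $\|\mathbf P_Ew_t\|>K$.** Choose $\Lambda\ge1$ such that
$$\|\mathbf P_{E'}w\|\le\Lambda\max_{V\in\mathcal V'}\|\mathbf P_Vw\|$$
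for every $w$ and every nonempty subfamily $\mathcal V'$ with sum $E'$.

Fix one of these times, $s$. Among the numbers $h=K\Lambda^{-1}(8\Lambda)^{-j}$, $1\le j\le|\mathcal V|+1$, there is one for which no $\|\mathbf P_Vw_s\|$ lies in $(h,8\Lambda h]$. Put
$$\mathcal V'=\{V:\|\mathbf P_Vw_s\|\le h\},\qquad H'=\Lambda h\in[cK,K],$$
and let $E'$ be the sum of $\mathcal V'$. Then $\|\mathbf P_{E'}w_s\|\le H'\le K$, so $\dim E'<m$. For $V\notin\mathcal V'$ we have $\|\mathbf P_Vw_s\|>8H'$.

We claim that $\|\mathbf P_Vw_t\|\ge H'$ for all $V\notin\mathcal V'$ throughout the next $\lfloor H'^2\rfloor$ steps. As long as this holds, every step is either regular for $\mathcal V'$ or of length at most $1/H'$. The component of $w$ orthogonal to $E'$ thus moves by at most $H'$. After $k$ steps of the first kind and $l$ of the second,
$$\|\mathbf P_{E'}w_t\|\le\sqrt{H'^2+k}+l/H'\le3H'.$$
Hence $\|w_t-w_s\|\le5H'$, and $\|\mathbf P_Vw_t\|\ge3H'$ for $V\notin\mathcal V'$. This proves the claim by induction on $t$.

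The induction hypothesis for $\mathcal V'$ now bounds the energy of this window by $CK^{2-1/m}$. Greedily covering the times under consideration takes at most $CH^2/K^2$ such windows.

The total energy is therefore at most
$$1+8KH+CH^2K^{-1/m}\le CH^{2-1/(m+1)}.\qquad∎$$

### D.2 Proof of Lemma 4.5

Condition on the past at time $t_0$, and write $\mathbb E_t$ for conditional expectation at time $t$. Define
$$h_t=\frac{\operatorname{dist}(\gamma_t,[\gamma_-,\gamma_+])}{P\eta}\quad(t\le\tau),\qquad h_{t+1}=(h_t-1)^+\quad(t\ge\tau).$$
Then $|\Delta h|\le1$. By (4.2), there is $c_0\in(0,1]$ with $\mathbb E_t\Delta h\le-c_0$ whenever $h_t\ge1$. For a small constant $\lambda>0$, it follows that
$$\mathbb E_te^{\lambda h_{t+1}}\le(1-\lambda c_0/2)e^{\lambda h_t}+e^{2\lambda}.$$
Thus $\sup_t\mathbb Ee^{\lambda h_t}\le C$. In particular, $h_t\le3\lambda^{-1}\log\hat t$ except with probability $C\hat t^{-3}$, and every moment of $h_t$ is bounded uniformly in $t$.

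The drift bound also gives
$$c_0-2\cdot\mathbf 1\{h_t<1\}\le-\mathbb E_t\Delta h,\qquad c_0h_t^2-C\le-\mathbb E_t\Delta(h^3).$$
Sum these inequalities over a block. The right sides are at most $h_{t_j}$ and $h_{t_j}^3$, respectively, plus martingale sums whose increments have uniformly bounded moments of every order. By the inequalities of Markov and Burkholder, each of these terms exceeds $c_0N/4$ with probability $O(N^{-q})$, for every fixed $q$. Outside these events,
$$\sum\mathbf 1\{h_t<1\}\ge c_0N/4,\qquad\sum h_t^2\le CN.$$

For a rule of length $J$, consider the event that $h_t<1$ and the assigned sequence is drawn. Its conditional probability is at least $\pi_{\min}^J\mathbf 1\{h_t<1\}$. The centered indicators are martingale differences along each residue class modulo $J$. So there are at least $c_0\pi_{\min}^JN/8$ such events in the block, except with probability $O(N^{-q})$.

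Take $q=3/\varepsilon$. The failure probabilities over all times and blocks then sum to $O(\eta^2)$.

Finally, $\gamma_t\le\gamma_++P\eta h_t$. If $\gamma_t\notin I$, then $h_t\ge c/\eta$, and hence $(1+\gamma_t)^2\le C\eta^2h_t^2$. All the stated bounds follow. ∎
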